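# The Cost of a Bounded Turning Radius in a Tight Scan of a Closed Surface by a Nonholonomic Mobile Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with minimal turning radius $R$ has to pass within $\varepsilon$ of every point of a smooth closed connected surface $\Sigma\subset\mathbb R^3$ of area $A$. If $L$ is the least length of such a path, $2\varepsilon L-A$ is the area swept in vain. We find its exact order in $R$ when first $\varepsilon\to0$ and $R$ is small relative to the geometry of $\Sigma$. The waste is zero on tori foliated by geodesics, and of order $R^2$ on spheres foliated by geodesics outside a finite set. It is of order $R$ on all other surfaces, including all those of genus at least two. The lower bounds hold for every admissible path in space. The matching paths are planned for a known surface.

## 1. Introduction

Inspection of hulls and tanks, close-range imaging, and spray painting all require a vehicle or a tool to pass near every point of a curved surface; see the surveys [3, 4]. The time and material spent are proportional to the length of the path. Ideally, adjacent passes fit together with neither gaps nor overlaps, and a strip of width $2\varepsilon$ covers an area $A$ along a path of length $A/(2\varepsilon)$.

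Matveev, Ovchinnikov and Savkin [1] showed that a constant-speed robot with a bounded turning radius can scan an unknown surface by spiralling around it. Their surface is a cylinder-like piece with no horizontal tangent planes. Tunnels and unsteady isosurfaces are considered in [2]. The scan of [1] has length of order $1/\varepsilon$, and that paper proposes segmentation for more complex shapes. Two questions then arise. Which surfaces can be scanned almost without waste by a better choice of the spiral? And when segmentation is used, is the cost of turning at the borders of the patches unavoidable?

Equally spaced passes have been studied for spray painting of simple patches [5], and the choice of a family of passes is optimized in [6]. It is known that the curves perpendicular to equally spaced passes are geodesics, whose focusing produces kinks. The same effect shapes striped materials on curved substrates [7, 8]. The round sphere has perfect coverings that turn on the scale of the strip width [9]. However, a robot need not follow an orderly family of passes. It may cross its own track, start and abandon passes anywhere, and leave the surface to turn. We know of no earlier lower bound that exhibits a cost of the turning radius on a closed surface and allows for such maneuvers.

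This paper answers both questions for every smooth closed connected surface, in the limit $\varepsilon\to0$ and for all sufficiently small turning radii $R$. The least wasted area is $0$, of order $R^2$, or of order $R$. The case is decided by the topology and the geodesic flow. In the last case, which includes every surface with at least two handles, plain segmentation has the least possible waste up to a factor depending on the surface. No control law does better, even with a complete map. The paths attaining our bounds do use a map, and we do not address their reactive implementation.

The proof develops ideas from the study of pattern formation. The operator $\mathcal D$ of Section 3 is a Riemannian form of the third trigonometric entropy of Goldman, Merlet, Pegon and Serfaty [11]. They classified the planar zero-energy states of unoriented Aviles–Giga functionals, extending [10]. The use of a quartic difference quotient also comes from [11], which follows [12]. The first step of Lemma 3.3 is modelled on geometric rigidity estimates [13]. We also use the operators of Guillemin and Kazhdan [14] and a weak form of the Riccati identity exploited by Hopf [15]. The two main new ingredients are an estimate of the entropy production by the wasted area, valid for arbitrarily crossing passes (Lemma 3.2), and a Gauss–Bonnet formula for measurable line fields (Lemma 4.1).

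Section 2 sets up the problem. Section 3 derives necessary conditions for a scan to be economical, and Section 4 translates them into geometry. The scan patterns and the main results are given in Section 5 and illustrated in Section 6.

## 2. Description of the Robot and Statement of the Problem

As in [1], the robot obeys
$$\dot{\boldsymbol r}=v\vec\imath,\qquad \dot{\vec\imath}=\vec u,\qquad \langle\vec u;\vec\imath\rangle=0,\qquad \|\vec u\|\le\overline u,$$
where $\vec\imath$ is a unit vector. Its minimal turning radius is $R=v/\overline u$. Parametrized by arclength, its trajectories are the $C^{1,1}$ curves with $\|\boldsymbol r''\|\le1/R$ almost everywhere. We call them *$R$-paths*.

Let $\Sigma$ be the surface of positions from which a body is to be observed, for example the locus of points at the prescribed distance $d_0$ from it. We measure the preciseness of a scan on $\Sigma$, whereas [1] measures it on the body.

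**Assumption 2.1.** $\Sigma\subset\mathbb R^3$ is a compact connected $C^\infty$ surface without boundary. Its area is denoted by $A$.

**Definition 2.1.** An *$\varepsilon$-scan* is an $R$-path in $\mathbb R^3$ that passes within distance $\varepsilon$ of every point of $\Sigma$. Let $L(R,\varepsilon)$ be the infimum of the lengths of $\varepsilon$-scans. The lower and upper *waste* are
$$w^-(R)=\liminf_{\varepsilon\to0}\,[2\varepsilon L(R,\varepsilon)-A],\qquad w^+(R)=\limsup_{\varepsilon\to0}\,[2\varepsilon L(R,\varepsilon)-A].$$

*The problem is to find the order of $w^\pm(R)$ for small $R$.* The answer uses the following classification.

**Definition 2.2.** Let $S\subset\Sigma$ be finite. A *geodesic field with singular set $S$* is a continuous field of tangent lines on $\Sigma\setminus S$ such that a geodesic tangent to it at one point stays tangent to it as long as it avoids $S$. The surface is of

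- *type I* if it has genus one and carries a geodesic field with $S=\emptyset$;
- *type II* if it has genus zero and carries a geodesic field with some finite $S$;
- *type III* otherwise.

## 3. Notations and Necessary Conditions for an Economical Scan

Throughout, $c,C,R_0$ are positive constants depending only on $\Sigma$, and $R\le R_0$ with $R_0$ small enough. We use the following notations.

- $K$, $\chi$, $dA$, $B(x,r)$ are the Gaussian curvature, Euler characteristic, area element and intrinsic ball.
- $U\Sigma$ is the set of unit tangent vectors $(x,\xi)$. A function on it is *even* or *odd* according to its behavior under $\xi\mapsto-\xi$.
- $\mathcal X$ and $\mathcal H$ are the derivatives on $U\Sigma$ under parallel transport in the directions $\xi$ and $\xi^\perp$, and $\mathcal V$ is the derivative under rotation of $\xi$. They satisfy $[\mathcal V,\mathcal X]=\mathcal H$, $[\mathcal H,\mathcal V]=\mathcal X$, $[\mathcal X,\mathcal H]=K\mathcal V$.
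- $\Omega_k=\{f:\mathcal Vf=ikf\}$ is the space of sections of a Hermitian line bundle over $\Sigma$, with $\langle f,g\rangle=\int f\bar g\,dA$.
- $\eta_\pm=\mathcal X\mp i\mathcal H:\Omega_k\to\Omega_{k\pm1}$, so that $\eta_+^*=-\eta_-$.
- A *line field* is a measurable unit tangent field $T$ defined up to sign. It is encoded by $q_T=e^{2i\vartheta}\in\Omega_2$, where $\vartheta(x,\xi)$ is the angle from $T(x)$ to $\xi$.

For $q=q_T$ we introduce the distribution
$$\mathcal D(q)=\eta_-(q^2)-2\eta_+q\in H^{-1}.$$
Suppose $T$ is smooth and its integral curves have geodesic curvature $\kappa$. The derivatives of $\vartheta$ under parallel transport along $T$ and $T^\perp$ are $-\kappa$ and $-\operatorname{div}T$. So $\eta_\pm\vartheta=-e^{\pm i\vartheta}(\kappa\mp i\operatorname{div}T)$, and
$$\mathcal D(q_T)=8e^{3i\vartheta}\operatorname{div}T. \tag{3.1}$$
Thus $\mathcal D$ measures the failure of the integral curves to be equally spaced.

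**Definition 3.1.** A *system of passes* of radius $R$ and half-width $\varepsilon\le R/10$ consists of $n$ unit-speed $C^{1,1}$ arcs $\gamma$ on $\Sigma$ with geodesic curvature at most $1/R$ in absolute value. Each arc sweeps the strip
$$\Phi(s,t)=\exp_{\gamma(s)}\big(t\gamma'(s)^\perp\big),\qquad |t|\le\varepsilon.$$
Let $N(x)$ be the total number of preimages of $x$. The *loss* of the system is
$$E=\int_\Sigma|N-1|\,dA+4nR\varepsilon .$$

The loss counts the missed area, the repeatedly covered area, and the ends of the passes. The first lemma disposes of maneuvers away from the surface.

**Lemma 3.1.** *Fix $R$ and let $\varepsilon\to0$. An $\varepsilon$-scan of length $L=O(1/\varepsilon)$ gives rise to a system of passes of radius $R/2$ with $E\le C(2\varepsilon L-A)+o(1)$. In particular, $w^-(R)\ge0$.*

**Proof.** Put $w=2\varepsilon L-A$. Let $\delta(s)$ be the signed distance from $\boldsymbol r(s)$ to $\Sigma$. Near $\Sigma$ we have $|\delta''|\le2/R$. Split $[0,L]$ into intervals of length between $R/200$ and $R/100$. Call an interval *grazing* if $|\delta|\le\varepsilon$ and $|\delta'|\le0.1$ at one of its points.

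If a non-grazing interval contains a point with $|\delta|\le\varepsilon$, then $|\delta'|\ge0.08$ throughout it. So it comes within $\varepsilon$ of a part of $\Sigma$ of area $O(\varepsilon^2)$. All such intervals together account for an area $o(1)$.

On grazing intervals, $|\delta|\le R/100$ and $|\delta'|\le0.12$. The nearest-point projection of the path to $\Sigma$ there has speed between $0.9$ and $1+C|\delta|$, and curvature at most $2/R$. As passes we take the projections of the maximal unions of adjacent grazing intervals, with half-width $\varepsilon'=\varepsilon(1+C\varepsilon)$.

Let $x\in\Sigma$ be within $\varepsilon$ of $\boldsymbol r(s)$, with $s$ in a grazing interval. Its intrinsic distance to the projection of $\boldsymbol r(s)$ is at most $\varepsilon'$. Minimize the distance from $x$ to the pass over the parameters $|s'-s|\le3\varepsilon$. The minimum is attained either at an end of the pass or in the interior. In the second case, $x$ lies on the normal segment at a parameter $s'$ with $|\delta(s')|\le4\varepsilon$. The ends account for an area $o(1)$.

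Therefore $N\ge1$ outside an area $o(1)$. Moreover, the measure $L_0$ of the grazing parameters with $|\delta|\le4\varepsilon$ satisfies $2\varepsilon L_0\ge A-o(1)$. Hence $2\varepsilon(L-L_0)\le w+o(1)$, and
$$\int N\,dA\le2\varepsilon[L_0+2(L-L_0)]+o(1)\le A+2w+o(1).$$
So $\int|N-1|\,dA\le2w+o(1)$. Finally, $n\le1+200(L-L_0)/R$. $\square$

Now fix a system of passes. We have $\partial_s\Phi=J\tau$, where $\tau(s,t)$ is the parallel transport of $\gamma'(s)$ along the normal geodesic. The Jacobi equation gives $1/2\le J\le2$ and $|\nabla_s\tau|=|\partial_tJ|\le2/R$.

Let $\mu$ be the measure on $U\Sigma$ obtained as the image of $J\,ds\,dt$ under $(\Phi,\tau)$. Let $m$ be the sum of $|N-1|\,dA$ and $R$ times the length measure on the $2n$ end segments of the strips. Then $m(\Sigma)=E$. Integrating $\partial_s[G(\Phi,\tau)]$ over the strips gives, for any smooth $G$,
$$\Big|\int\mathcal XG\,d\mu\Big|\le\frac4R\int|\mathcal VG|\,d\mu+\frac1R\int\sup_\xi|G|\,dm. \tag{3.2}$$

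Choose a line field $T$ so that $T(x)$ is the direction $\tau$ of one of the strips covering $x$. Where $N=0$, the choice is arbitrary. By the area formula, the projection of $\mu$ to $\Sigma$ is $N\,dA$, and for every bounded even $F$,
$$\Big|\int F\,d\mu-\int F(x,T(x))\,dA\Big|\le\int\sup_\xi|F|\,dm. \tag{3.3}$$

**Lemma 3.2.** *The following claims hold for $q=q_T$.*

*(i) There is a smooth $P\in\Omega_2$ with $|P|\le1$, $|\nabla P|\le C/R$ and $\|q-P\|_{L^1}\le CE$.*

*(ii) $\|\mathcal D(q)\|_{H^{-1}}\le C\sqrt{E/R}$.*

The proof rests on a local estimate and on two known facts.

**(F1)** The Beurling transform is of weak type $(1,1)$ [16, Ch. II].

**(F2)** Let $u\in W^{1,p}$ on a bounded Lipschitz domain, $1\le p<\infty$, and $\lambda>0$. Put $Z=\int_{|\nabla u|>\lambda}|\nabla u|^p$. There is a $C\lambda$-Lipschitz function $\tilde u$ with $|\{u\ne\tilde u\}|\le C\lambda^{-p}Z$ and $\|\nabla u-\nabla\tilde u\|_p^p\le CZ$ [13, Prop. A.1].

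**Lemma 3.3.** *For any $x_0\in\Sigma$ and $r\le R$, there is a smooth line field $Y$ on $B(x_0,r)$ with $|\nabla Y|\le C$ such that*
$$\int_{B(x_0,r)}|q-q_Y|\,dA\le C\big[r^3/R+m(B(x_0,10r))\big].$$

**Proof.** Put $\alpha=r/R+r^{-2}m(B(x_0,10r))$. We may assume that $\alpha$ is small, since otherwise the claim is trivial.

Take isothermal coordinates at $x_0$, with conformal factor $1$ at $x_0$, and rescale them by $r$. Write $z=x_1+ix_2$ and $D_j=\{|z|<j\}$. Describe directions by $e_\theta=(\cos\theta,\sin\theta)$, and let $\theta(z)$ be the direction of $T$. Let $\nu$ be $r^{-2}\mu$ divided by the conformal length factor, which is $1+O(r)$. Over $D_9$, (3.2) and (3.3) give
$$\Big|\int e_\theta\cdot\nabla G\,d\nu\Big|\le C\alpha\Big(\int|\partial_\theta G|\,d\nu+\sup|G|\Big), \tag{3.4}$$
$$\Big|\int F\,d\nu-\int F(z,\theta(z))\,dz\Big|\le C\alpha\sup|F|. \tag{3.5}$$
Here $G$ has compact support, $F$ is even, and $dz$ is Lebesgue measure. The projection of $\nu$ is absolutely continuous, so by mollification $G$ may be merely Lipschitz in $z$.

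*Step 1: a quadratic estimate.* Let $Q=e^{2i\theta(z)}$. For $G=f(z)e^{i\theta}$ we have $e_\theta\cdot\nabla G=e^{2i\theta}\partial_zf+\partial_{\bar z}f$. So (3.4) and (3.5) give
$$\partial_zQ=g_0+\operatorname{div}g_1\quad\text{in }D_9,$$
where the measure $g_0$ and the $L^1$ field $g_1$ have norms at most $C\alpha$.

Extend $g_0,g_1$ by zero and convolve the right-hand side with the fundamental solution of $\partial_z$. By (F1), applied after mollification, there is an antiholomorphic $h$ on $D_9$ with
$$|\{|Q-h|>\lambda\}|\le C\alpha/\lambda\qquad\forall\lambda>0.$$
The subharmonic function $|h|^{1/2}$ has a bounded integral, so $|h|+|\nabla h|\le C$ on $D_8$. Hence
$$\int_{D_8}(|h|-1)^2\le\int_{D_8}|Q-h|^2\le C\alpha .$$
For small $\alpha$ this forces $|h|\ge1/2$ on $D_7$. The harmonic function $\log|h|$ has $L^2$ norm at most $C\sqrt\alpha$ there, so $|\nabla h|\le C\sqrt\alpha$ on $D_6$. Thus $Q$ is within $C\sqrt\alpha$ of a unit constant in $L^2(D_6)$. We rotate the coordinates to make this constant $1$.

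Choose $\theta(z)\in(-\pi/2,\pi/2]$ and put $a=\sin\theta(z)$. On the square $(-4,4)^2$, where we work from now on,
$$\int a^2\,dz+\int\sin^2\theta\,d\nu\le C\alpha. \tag{3.6}$$

*Step 2: a Lipschitz stream function.* Let $\psi(\theta)=-\psi(\theta+\pi)$ be smooth, equal to $1$ for $|\theta|\le\pi/4$ and to $0$ near $\pm\pi/2$. Let $b$ be the density of the projection of $\psi(\theta)e_\theta\,\nu$. By (3.5) and (3.6), $\|b-(1,a)\|_1\le C\alpha$. By (3.4), $\operatorname{div}b$ is a measure of mass at most $C\alpha$.

Subtract from $b$ the gradient of the Newtonian potential of this measure, which has $L^1$ norm at most $C\alpha$. The result has the form $(\partial_2u,-\partial_1u)$ with $u\in W^{1,1}$. Apply (F2) to $u-x_2$ with $p=1$ and $\lambda=2$. Since $|a|\le1$, we get a $C$-Lipschitz function $U$ with
$$\|\partial_1U+a\|_1+\|\partial_2U\|_1\le C\alpha. \tag{3.7}$$

Fix $\varphi\in C_c^\infty(-4,4)$ with integral $1$. Take $G=f(x_1)\varphi(x_2)\sin\theta$ in (3.4) and use (3.6). This shows that the density of the $x_1$-marginal of $\varphi\sin\theta\cos\theta\,\nu$ has variation at most $C\alpha$. By (3.5) and (3.6), this density is within $C\alpha$ of $\int a\varphi\,dx_2$ in $L^1$. So there is a constant $a_0=O(\sqrt\alpha)$ with
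$$\Big\|\int a\varphi\,dx_2-a_0\Big\|_1\le C\alpha.$$
Now apply the one-dimensional Poincaré inequality to (3.7), first in $x_2$ and then in $x_1$. For a suitable constant, the function $W=U+a_0x_1-\mathrm{const}$ satisfies $\|W\|_1\le C\alpha$. Being Lipschitz, it is also bounded by $C$.

*Step 3: a linear estimate.* Let $\zeta\ge0$ be a cutoff in the square that equals $1$ on $D_2$. Put
$$g(\theta)=\psi(\theta)\tanh\frac{\sin\theta-a_0}{\alpha}\quad\text{for }|\theta|\le\frac\pi2,\qquad g(\theta+\pi)=-g(\theta),$$
and take $G=\zeta Wg$. By (3.5),
$$\int|\partial_\theta G|\,d\nu\le C\alpha^{-1}\int|W|\,d\nu\le C.$$
So the left-hand side of (3.4) is at most $C\alpha$. Its integrand is bounded and even, and (3.5)–(3.7) give
$$\int\zeta\,(a-a_0)\tanh\frac{a-a_0}{\alpha}\,dz\le C\alpha .$$
Since $y\tanh(y/\alpha)\ge|y|-\alpha$, we conclude that $\int_{D_2}|a-a_0|\le C\alpha$. It remains to take for $Y$ the field with the constant coordinate direction $\arcsin a_0$. $\square$

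**Proof of Lemma 3.2.** (i) Call a ball $B(y,\varrho)$ *heavy* if $\varrho\le R$ and $m(B(y,\varrho))\ge\varrho^3/R$. Put $\sigma_0=\min\{R,RE\}>0$ and
$$\sigma(x)=\max\Big\{\sigma_0,\ \sup_{B(y,\varrho)\text{ heavy}}\big[\varrho-\tfrac1{10}\operatorname{dist}(x,y)\big]\Big\}.$$
This function is $\frac1{10}$-Lipschitz and at most $R$. No ball $B(x,\varrho)$ with $\varrho>\sigma(x)$ is heavy.

By the Vitali lemma, there are disjoint heavy balls $B(y_i,\varrho_i)$ such that each heavy ball $B(y,\varrho)$ meets one with $\varrho_i\ge\varrho/2$. So if $\sigma(x)>\sigma_0$, then $x\in B(y_i,23\varrho_i)$ and $\sigma(x)\le4\varrho_i$ for some $i$. It follows that
$$\int\sigma\,dA\le A\sigma_0+C\sum\varrho_i^3\le CRE. \tag{3.8}$$

Take a Whitney cover by balls $B_j=B(x_j,\sigma_j)$, $\sigma_j=\sigma(x_j)$, with bounded overlap. Let $\varphi_j$ be a subordinate partition of unity with $|\nabla\varphi_j|\le C/\sigma_j$. If $B_k$ meets $B_j$, their radii are comparable and $B_k\subset4B_j$.

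On $4B_j$ there is a smooth unit section $q_j$ with $|\nabla q_j|\le C$ and
$$\int_{4B_j}|q-q_j|\,dA\le C\sigma_j^3/R.$$
This follows from Lemma 3.3 if $40\sigma_j\le R$, and is trivial otherwise. Consequently $|q_j-q_k|\le C\sigma_j/R$ on $B_j\cap B_k$. So $P=\sum\varphi_jq_j$ satisfies $|\nabla P|\le C/R$. By (3.8), $\|q-P\|_1\le C\sum\sigma_j^3/R\le CE$.

(ii) Let $\zeta$ be a smooth function of $|P|$ that vanishes for $|P|\le1/4$ and equals $1$ for $|P|\ge1/2$. Where $P\ne0$, define the line field $Y$ by $q_Y=P/|P|$. On the support of $\zeta$ we have $|\nabla Y|+|\nabla\zeta|\le C/R$. By (i), the set $\{\zeta\ne1\}$ has area at most $CE$, and $\|q^k-\zeta q_Y^k\|_1\le CE$ for $k=1,2$.

Let $f\in\Omega_3$ be smooth with $\|f\|_{W^{1,\infty}}\le1$, and put $\beta=\zeta\,\overline{f(x,Y)}$. Since $\beta$ changes sign together with $Y$, the vector field $\beta Y$ is well defined. Also $|\nabla\beta|\le C/R$. By (3.1),
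$$\langle\mathcal D(q),f\rangle=8\int\beta\operatorname{div}Y\,dA+O(E/R)=-8\int Y\cdot\nabla\beta\,dA+O(E/R).$$

Apply (3.2) to $G=\langle\beta Y;\xi\rangle$. If $\vartheta$ is the angle from $Y$ to $\xi$, then
$$|\mathcal VG|\le|\sin\vartheta|,\qquad \mathcal XG=Y\cdot\nabla\beta+O(|\sin\vartheta|/R).$$
By (i) and (3.3), the $\mu$-integral of $|\sin\vartheta|$ over the support of $\zeta$ is at most $CE$. Using (3.3) once more, we get $\int Y\cdot\nabla\beta\,dA=O(E/R)$. This proves the first of the estimates
$$|\langle\mathcal D(q),f\rangle|\le C\frac ER\|f\|_{W^{1,\infty}},\qquad|\langle\mathcal D(q),f\rangle|\le C\|f\|_{W^{1,1}}.$$
The second holds because $|q|=1$. By approximation, the first extends to Lipschitz $f$.

We may assume that $\lambda=\sqrt{R/E}$ is large, since otherwise (ii) is trivial. Apply (F2) with $p=2$ in finitely many charts. It splits any $f$ with $\|f\|_{H^1}\le1$ as $f_1+f_2$, where $\|f_1\|_{W^{1,\infty}}\le C\lambda$ and $\|f_2\|_{W^{1,1}}\le C/\lambda$. The two estimates now give (ii). $\square$

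## 4. Geometric Meaning of the Necessary Conditions

Let $p_t(x,y)$ be the heat kernel of $\Sigma$. For a line field with $q=q_T$, put
$$I_t(q)=\iint p_t(x,y)\,|q(x)-q(y)|^4\,dA(x)\,dA(y).$$
The values at $x$ and $y$ are compared by parallel transport along the shortest geodesic, which is unique for almost all pairs.

**Lemma 4.1.** *For every line field and $0<t\le1$,*
$$I_t(q)\le C\big(t+\|\mathcal D(q)\|_{H^{-1}}\big). \tag{4.1}$$
*If $\mathcal D(q)=0$, then*
$$\lim_{t\to0}I_t(q)/t=48\pi\chi. \tag{4.2}$$

**Proof.** Let $M_t$ be the operator on $\Omega_k$ whose kernel is $p_t$ times the parallel transport. It is a compact contraction of $L^2$ and tends strongly to the identity as $t\to0$. Since $|1-e^{i\phi}|^4=8(1-\cos\phi)-2(1-\cos2\phi)$,
$$\tfrac12I_t(q)=4\big[A-\langle M_tq,q\rangle\big]-\big[A-\langle M_tq^2,q^2\rangle\big]. \tag{4.3}$$

The operator $\Delta=-\mathcal X^2-\mathcal H^2$ is the connection Laplacian on $\Omega_k$. For a smooth function $U$, the heat kernel of $\Delta+U$ has the asymptotic expansion
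$$(4\pi t)^{-1}e^{-\operatorname{dist}^2/4t}(\Theta_0+t\Theta_1+\dots).$$
Here $\Theta_0$ is the leading coefficient of the scalar kernel times the parallel transport, and $\Theta_1(x,x)=K(x)/3-U(x)$ [17, Ch. 2]. Comparing with the expansion of $p_t$ and using the Schur test, we get, in operator norm,
$$e^{-t(\Delta+U)}=(1-tU)M_t+O(t^{3/2}). \tag{4.4}$$

Put $D_1=\eta_+:\Omega_2\to\Omega_3$ and $D_2=\eta_-:\Omega_4\to\Omega_3$. The commutation relations give
$$D_1^*D_1=\Delta-2K,\qquad D_2^*D_2=\Delta+4K,$$
$$B_1:=D_1D_1^*=\Delta+3K,\qquad B_2:=D_2D_2^*=\Delta-3K.$$
By the spectral theorem, for $j=1,2$,
$$T_j:=A-\langle e^{-tD_j^*D_j}q^j,q^j\rangle=\int_0^t\langle e^{-sB_j}D_jq^j,D_jq^j\rangle\,ds .$$
From (4.3) and (4.4),
$$\tfrac12I_t(q)=4T_1-T_2+8t\langle KM_tq,q\rangle+4t\langle KM_tq^2,q^2\rangle+O(t^{3/2}). \tag{4.5}$$

Let $W=2D_1q$. Then $D_2q^2=W+\mathcal D(q)$, and both terms are bounded in $H^{-1}$. The forms $\int_0^t\langle e^{-sB_j}\cdot,\cdot\rangle\,ds$ are bounded on $H^{-1}$ uniformly in $t\le1$. So Duhamel's formula gives
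$$4T_1-T_2=-6\iint_{s,s'>0,\ s+s'<t}\langle Ke^{-sB_1}W,e^{-s'B_2}W\rangle\,ds\,ds'+O\big(\|\mathcal D(q)\|_{H^{-1}}\big).$$
We have $\|e^{-sB_j}W\|_2\le Cs^{-1/2}\|W\|_{H^{-1}}$. Hence the double integral is $O(t)$, which proves (4.1).

For fixed $W$, approximation by smooth sections improves the last bound to $o(s^{-1/2})$. The double integral is then $o(t)$. If $\mathcal D(q)=0$, (4.5) yields $I_t(q)/t\to24\int K\,dA=48\pi\chi$. $\square$

**Lemma 4.2.** *Suppose that $\mathcal D(q_T)=0$ for some line field $T$. Then $\Sigma$ is of type I or II. In the latter case, it carries a geodesic field with at most $N_0$ singular points, where $N_0$ is an absolute constant.*

**Proof.** Since $I_t\ge0$, (4.2) shows that $\chi=0$ or $\chi=2$.

*Step 1: the singular set.* Put $q=q_T$, $t=r^2$, and
$$\omega_r(x)^4=r^{-4}\iint_{B(x,r)\times B(x,r)}|q(y)-q(y')|^4\,dA\,dA .$$
For small $r$ we have $p_t\ge(8\pi et)^{-1}$ at distances up to $2r$. Hence $\int\omega_r^4\,dA\le Cr^2$. Also, $\sum_i\omega_r(x_i)^4\le8\pi e\,I_t/t$ whenever the balls $B(x_i,r)$ are disjoint.

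Fix a small absolute constant $\omega_*$. By (4.2), for small $r$ a maximal $2r$-separated subset of $\{\omega_r\ge\omega_*\}$ has at most $N_0$ points, and it is empty if $\chi=0$. Along a sequence $r\to0$, these subsets converge to a set $S$ with the same properties. We use only this sequence below. On any compact subset of $\Sigma\setminus S$ we eventually have $\omega_r<\omega_*$.

*Step 2: smooth approximation.* Work in a small isothermal chart away from $S$, normalized so that the metric is nearly Euclidean. There $q$ is represented by a function $Q$ with $|Q|=1$. Up to a smooth nonvanishing factor, $\mathcal D(q)$ is a first-order expression in $Q$ and $Q^2$ with constant coefficients, plus terms of order zero with smooth coefficients.

Let the subscript $r$ denote convolution with a mollifier of radius $r/10$, and put $\omega=\omega_r+r$. The local variance $1-|Q_r|^2$ is $O(\omega^2)$. So $|Q_r|\ge1/2$ if $\omega_*$ is small enough. For $\hat Q=Q_r/|Q_r|$ we get
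$$|Q_r-\hat Q|+|(Q^2)_r-\hat Q^2|\le C\omega^2,\qquad|\nabla\hat Q|\le C\omega/r .$$
Let $Y_r$ be the smooth line field represented by $\hat Q$. It tends to $T$ in measure.

Mollifying the equation $\mathcal D(q)=0$ shows that $\mathcal D(q_{Y_r})$ consists of first derivatives of functions that are $O(\omega^2)$, plus terms tending to zero in $L^1$. Let $g$ be a smooth odd real function on $U\Sigma$ supported over the chart. Pair $\mathcal D(q_{Y_r})$ with the section of $\Omega_3$ that equals $g$ at $(x,Y_r(x))$. This section is bounded, and its gradient is $O(\omega/r)$. By (3.1) and Hölder's inequality,
$$\Big|\int g(x,Y_r)\operatorname{div}Y_r\,dA\Big|\le\frac Cr\int\omega^3\,dA+o(1)\le Cr^{1/2}+o(1)\to0. \tag{4.6}$$

*Step 3: the Jacobi equation.* Let $Z$ be a smooth line field, and put $k_1=\operatorname{div}Z$, $k_2=-\operatorname{div}Z^\perp$. The Gauss equation reads $\operatorname{div}(k_1Z-k_2Z^\perp)=-K$. The derivatives of $F(x,Z(x))$ along $Z$ and $Z^\perp$ are $\mathcal XF+k_2\mathcal VF$ and $\mathcal HF+k_1\mathcal VF$. So for even $F$, with all functions evaluated at $(x,Z(x))$,
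$$\operatorname{div}\big[F\,(k_1Z-k_2Z^\perp)-(\mathcal XF)Z\big]=-(\mathcal X^2F+KF)-k_2(\mathcal HF+\mathcal V\mathcal XF).$$
Take $Z=Y_r^\perp$, so that $k_2=\operatorname{div}Y_r$. Integrate, pass to the limit by (4.6), and use a partition of unity. We find that the measure $\mathfrak a=(\delta_{T^\perp}+\delta_{-T^\perp})\,dA$ on $U(\Sigma\setminus S)$ satisfies
$$\int(\mathcal X^2F+KF)\,d\mathfrak a=0\qquad\forall F\in C_c^\infty(U(\Sigma\setminus S)). \tag{4.7}$$
For odd $F$ this holds by symmetry.

Take a short flow box for the geodesic flow, with coordinates $(z,s)$, $|s|<2s_0$, in which $\mathcal X=\partial_s$. Let $J_1,J_2$ solve $\partial_s^2J+KJ=0$ with the data $(1,0)$ and $(0,1)$ at $s=0$. By (4.7),
$$\mathfrak a=\mathfrak a_s\,ds,\qquad\mathfrak a_s=J_1m_1+J_2m_2,$$
where $m_1,m_2$ are distributions in $z$. Each $\mathfrak a_s$ is nonnegative. Taking $s=0,\pm s_0$ shows that $m_1$ is a nonnegative measure and $|m_2|\le2m_1/s_0$. So in a shorter box,
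$$\tfrac12m_1(dz)\,ds\le\mathfrak a\le2m_1(dz)\,ds. \tag{4.8}$$
It follows that the support of $\mathfrak a$ is invariant under the geodesic flow as long as the geodesic avoids $S$.

*Step 4: the support is a graph.* Suppose that it contains two non-collinear vectors at one point. Surround them by small flow boxes $O_1,O_2$ in which (4.8) holds. Since $\mathfrak a$ is carried by one line at almost every point, its restrictions to $O_1,O_2$ project to the area measures of two disjoint sets. By the Lebesgue density theorem, the pairs in $O_1\times O_2$ whose base points are less than $r$ apart have $\mathfrak a\otimes\mathfrak a$-measure $o(r^2)$.

On the other hand, every geodesic close to the central geodesic of $O_1$ crosses, inside the boxes, every geodesic close to that of $O_2$. Both families have positive transverse measure. For each crossing pair, the parameters $(s,s')$ within $r/2$ of the crossing give points less than $r$ apart. So by (4.8), the same set of pairs has measure at least a positive multiple of $r^2$. This is a contradiction.

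Thus the support is closed and contains at most one line over each point. Its projection is closed in $\Sigma\setminus S$ and has full measure, so it is all of $\Sigma\setminus S$. The support is therefore the graph of a continuous line field. By its invariance, this field is geodesic. $\square$

## 5. The Scan Patterns and the Main Results

**Theorem 5.1.** *Suppose that Assumption 2.1 holds. There are $R_0,c,C>0$, depending only on $\Sigma$, such that for all $0<R\le R_0$:*

1. *if $\Sigma$ is of type I, then $w^-(R)=w^+(R)=0$;*
2. *if $\Sigma$ is of type II, then $cR^2\le w^-(R)\le w^+(R)\le CR^2$;*
3. *if $\Sigma$ is of type III, in particular if its genus is at least two, then $cR\le w^-(R)\le w^+(R)\le CR$.*

*The upper bounds are attained by paths lying on $\Sigma$.*

The lower bounds have a version that needs no limit in $\varepsilon$ and allows for missed spots and many separate passes.

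**Theorem 5.2.** *Suppose that Assumption 2.1 holds and $R\le R_0$. Every system of passes of radius $R$ and half-width $\varepsilon\le R/10$ has loss $E\ge cR^2$ if $\Sigma$ is of type II, and $E\ge cR$ if $\Sigma$ is of type III.*

For type III, the constant $c$ is obtained by compactness and is not explicit.

**Proof of Theorem 5.2.** On a sphere, the bundle underlying $\Omega_2$ has nonzero Euler number. So the section $P$ from Lemma 3.2 vanishes somewhere. Then $|P|\le1/2$ on a ball of radius $cR$, and $CE\ge\|q-P\|_1\ge cR^2$.

Let $\Sigma$ be of type III, and suppose that $E_j/R_j\to0$ for a sequence of systems. By Lemma 3.2, their line fields satisfy $\mathcal D(q_j)\to0$ in $H^{-1}$. By Jensen's inequality and (4.1),
$$\limsup_j\|q_j-M_tq_j\|_2^2\le\limsup_j\,[A\,I_t(q_j)]^{1/2}\le C\sqrt t .$$
Since $M_t$ is compact and $t$ is arbitrary, a subsequence of $q_j$ converges in $L^2$. Its limit $q$ has $|q|=1$ and $\mathcal D(q)=0$. This contradicts Lemma 4.2. $\square$

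To prove Theorem 5.1, we also need to join many passes into one path.

**Lemma 5.1.** *Any $n$ $R$-paths on $\Sigma$ are contained in a single $R$-path on $\Sigma$ whose extra length is at most $CRn+C_R$. Here $C_R$ depends only on $\Sigma$ and $R$.*

**Proof.** Any two unit tangent vectors at points at most $2R$ apart are joined by an $R$-path on $\Sigma$ of length at most $CR$. Indeed, in normal coordinates it suffices to take a planar path made of a segment and two circular arcs of radius $4R$.

Fix a finite $R$-net of $\Sigma$, and assign each end of a given path to a nearest point of the net. The paths become the edges of a multigraph. Add shortest geodesics between points of the net to make it connected and to make all degrees even. Their number is bounded independently of $n$. Now follow an Euler tour, joining consecutive edges as above. $\square$

**Proof of Theorem 5.1.** The lower bounds follow from Lemma 3.1 and Theorem 5.2. We turn to the upper bounds. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $R$ fixed, while $C$ does not depend on $R$.

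*The pattern for an arbitrary surface.* Fix a triangulation such that each triangle lies in a Fermi chart with metric $du^2+J^2ds^2$. Enlarge each triangle to the union of the closed squares of the coordinate grid of mesh $R$ that meet it. This adds an area of at most $CR$, and the enlarged region has perimeter at most $C$.

In this region draw the curves $u\in2\varepsilon\mathbb Z$. They pass within $\varepsilon$ of every point of the triangle. Altogether we get at most $C/\varepsilon$ arcs, of total length at most $[A+CR+o(1)]/(2\varepsilon)$. Lemma 5.1 gives $w^+(R)\le CR$.

*The pattern for types I and II.* Fix a geodesic field, with $S=\emptyset$ for type I, and call its geodesics *leaves*. Let $\varrho(x)=\min\{\operatorname{dist}(x,S),c\}$. Leaves do not cross. If the leaves through $x$ and a nearby point $y$ made an angle greater than $C\operatorname{dist}(x,y)/\varrho(x)$, they would cross in $B(x,\varrho(x))$. So the field is locally Lipschitz with constant $C/\varrho$.

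A local unit tangent $Z$ to the leaves satisfies $\nabla_ZZ=0$ and hence is curl-free. Thus $Z=\nabla u$ with $u\in C^{1,1}$. The function $u$ is unique up to sign and an additive constant, and it is the arclength along the leaves. We call its level curves *lanes*.

Choose $C_1$ so that the Lipschitz constant is at most $1/(100R)$ at distances at least $(C_1-2)R$ from $S$. Put $\Sigma_R=\{x:\operatorname{dist}(x,S)\ge C_1R\}$. The path is built in four steps.

*(a) Drawing the lanes.* A *box* is a small region bounded by two leaves and two lanes. Each point of a maximal $R/10$-separated subset of $\Sigma_R$ has a box of diameter at most $R$ that contains its $R/10$-neighborhood. The union $\Sigma'$ of these boxes contains $\Sigma_R$. Only the boxes within $C_1R$ of $S$ contribute to $\partial\Sigma'$, and there are at most $C$ of them. So $\partial\Sigma'$ has length at most $CR$, and it is empty if $S=\emptyset$.

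Overlapping boxes are products of intervals in common coordinates. So we can cut $\Sigma'$ into finitely many boxes with disjoint interiors. In each of them draw lanes spaced by $2\varepsilon$ in $u$, and keep its two bounding lanes as separate arcs. These curves pass within $\varepsilon$ of every point of $\Sigma'$. By the coarea formula, their total length is at most $[A+o(1)]/(2\varepsilon)$.

*(b) Splicing across the sides.* In suitable normal coordinates, two lanes at distance $O(\varepsilon)$ are graphs $y_1,y_2$ over $|x|\le\varepsilon^{1/3}$ with
$$|y_1-y_2|+|y_1'-y_2'|=O(\varepsilon),\qquad|y_i''|\le\frac1{2R}.$$
Let $\varphi$ be a smooth step from $0$ to $1$ on this interval. The second derivative of $(1-\varphi)y_1+\varphi y_2$ is at most $1/(2R)+O(\varepsilon^{1/3})$ in absolute value. So the robot can switch from one lane to the other at an extra length $o(1)$.

On a leaf segment shared by two boxes, the lanes arrive from both sides with spacing $2\varepsilon$. All but $O(1)$ of them can be paired at distance at most $\varepsilon$ and spliced. We obtain some closed curves and at most $CR/\varepsilon+O(1)$ arcs. If $S=\emptyset$, there are only $O(1)$ arcs.

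*(c) Merging the closed curves.* Choose two interior leaf segments across each box, and number its drawn lanes in order. At the first segment, permit a crossover of lanes $2j$ and $2j+1$. At the second, permit a crossover of lanes $2j+1$ and $2j+2$. A crossover consists of two splices.

Perform a permitted crossover whenever its lanes belong to different curves, at least one of them closed. This merges the two curves. When the process stops, a closed curve containing one numbered lane of a box contains all of them. So $O(1)$ closed curves remain, and we regard them as arcs. Steps (b) and (c) use $O(1/\varepsilon)$ splices and add a length $o(1/\varepsilon)$.

*(d) Filling the gaps.* The splices affect only the $2\varepsilon^{1/3}$-neighborhoods of finitely many leaf segments. Scan these neighborhoods by $O(\varepsilon^{-2/3})$ arcs of bounded length that run parallel to the segments. If $S\ne\emptyset$, scan its $C_1R$-neighborhood by at most $CR/\varepsilon$ arcs of length at most $CR$.

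Finally, join all the arcs by Lemma 5.1. The length $L$ of the resulting $\varepsilon$-scan satisfies $2\varepsilon L\le A+o(1)$ if $S=\emptyset$, and $2\varepsilon L\le A+CR^2+o(1)$ otherwise. $\square$

## 6. Illustrative Examples

### 6.1. Surfaces of revolution and ellipsoids

The meridians of a surface of revolution are geodesics. So a smooth torus of revolution is of type I, and a smooth sphere of revolution is of type II. For a vertical axis, the lanes are the horizontal slices, as in [1].

On an ellipsoid with three different axes, the cut locus of an umbilic is the opposite umbilic [18]. The geodesics joining these two points form a geodesic field. So the ellipsoid is of type II, and the waste $O(R^2)$ is achieved by circling an umbilic.

### 6.2. Scans without waste need no symmetry

**Proposition 6.1.** *Every surface sufficiently $C^\infty$-close to a given smooth torus of revolution is of type I.*

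**Proof.** Write the metric of the torus as $ds^2+\rho(s)^2d\phi^2$. Consider the geodesics with $\dot s>0$ and Clairaut constant $p=\rho^2\dot\phi$, $|p|\le\frac12\min\rho$. Their return map to a parallel is $(\phi,p)\mapsto(\phi+\Theta(p),p)$, where
$$\Theta(p)=\oint\frac{p\,ds}{\rho\sqrt{\rho^2-p^2}},\qquad\Theta'(p)>0.$$
For a nearby surface, the return map is a small exact symplectic perturbation of this twist map. By Moser's theorem [19], such a perturbation has an invariant curve $C^1$-close to a circle $p=\mathrm{const}$. The geodesics issuing from this curve fill an invariant torus in $U\Sigma$. This torus is $C^1$-close to an unperturbed one, which is a graph over the surface. So it is a graph too, and it defines a geodesic field. $\square$

### 6.3. Bumps force waste of order $R$

**Proposition 6.2.** *A surface of genus one that contains a closed round hemisphere is of type III. So is a surface of genus zero that contains more than $N_0$ disjoint closed round hemispheres.*

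**Proof.** Suppose a geodesic field has no singular point in a closed hemisphere. Then its leaves there contain great half-circles, and two distinct ones meet transversally in the closed hemisphere. This is impossible. So each hemisphere contains a singular point, which proves the first claim.

If a surface is of type II, Theorem 5.1 and Lemma 3.1 provide systems of passes with $E/R\to0$. As in the proof of Theorem 5.2, we obtain a line field with $\mathcal D(q)=0$. By Lemma 4.2, the surface carries a geodesic field with at most $N_0$ singular points. This proves the second claim. $\square$
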